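\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Quantized Distributed Subgradient Method under a Bandwidth-Only Attack: Only the Common Codewords Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether malicious agents can defeat a quantized distributed subgradient method without falsifying anything. Their only action is to vary the bandwidth they consume, which forces the network to switch among several quantizers. We show that the worst-case accuracy is set by the intersection of the codebooks, however fine each of them is. For the usual grid of $2^b$ equally spaced levels, switching between $b$ and $b'$ bits leaves the accuracy of $\gcd(b,b')$ bits. In particular, an attacker who sometimes gives back one bit can move an agent from the optimal solution to both ends of the feasible interval, infinitely often. Conversely, closely spaced common codewords protect the method against every bandwidth schedule, for general convex costs and in the presence of attack vectors. An exact example with twelve agents illustrates the effect.
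\end{abstract}

\section{Introduction}
Agents that solve a problem together over a wireless network share a medium, so the traffic of one agent limits the precision available to the others. A standard task for such a network is
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X} f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where the convex cost $f_i$ is private to agent $i$. In the distributed subgradient method, each agent mixes quantized estimates received from its neighbors and then takes a local subgradient step.

The effect of one fixed quantizer has been studied in detail. Nedi\'c et al.\ \cite{nedic} bound the resulting optimization error. Frasca et al.\ \cite{frasca} analyze the average-preserving mixing rule used here. For symmetric weights with a dominant diagonal, El Chamie, Liu and Ba\c{s}ar \cite{elchamie} show that this rule reaches quantized consensus or cycles close to the average, and Ceragioli et al.\ \cite{ceragioli} treat continuous time. Quantizers that change over time appear in \cite{pu,doan,michelusi}, where the designer chooses the changes in order to obtain exact convergence. Work on attacks concerns false messages \cite{he,gaucher} or blocked messages \cite{feng}.

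Emiola and Enyioha \cite{source} consider malicious agents that do two things: they perturb their estimates, and they take up bandwidth, so that the other agents must quantize. In that analysis the second action enters only through a fixed number of bits $b$ and the corresponding bound on the rounding error. However, an agent that can take bandwidth can also release it. We therefore ask how much harm is possible if the attacker never lies, always leaves at least $b$ bits, and only decides when more are available. One might expect the worst schedule to leave $b$ bits at all times. We show that this can be wrong by the whole width of the feasible set.

\subsection{Contributions}
Call a codeword \emph{common} if it belongs to every codebook that the agents may be made to use. For an arbitrary finite family of nearest-point scalar quantizers, we prove the following.
\begin{itemize}
\item With identical quadratic costs, an attacker who can disturb the optimal state at all can, on a suitable symmetric network, drive an agent to both of the common codewords that enclose the optimum. On no network can it go further (Theorem~\ref{thm:exact}).
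\item For general convex costs and bounded attack vectors, the error due to quantization is bounded in terms of the largest gap between common codewords, under every schedule (Theorem~\ref{thm:safe}).
\item On a ring, switching the whole network between two codebooks in alternate rounds sustains a large traveling wave. The wave can also bias the time averages of the iterates (Theorem~\ref{thm:ring}).
\end{itemize}
That switching between well-behaved systems can be harmful is familiar from switched systems \cite{liberzon} and from Parrondo's paradox \cite{parrondo}. To our knowledge, the bandwidth-only attack and its characterization by common codewords are new. No result of \cite{source} is used in the proofs.

Section~\ref{sec:problem} describes the model and Section~\ref{sec:analysis} states three lemmas. The theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes.

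\subsection{Notation}
The all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. For a vector $y$, the positive part $y_+$, the absolute value $|y|$ and all inequalities are taken entrywise. Projection onto $\mathcal X$ is written $[\cdot]_{\mathcal X}$, and a bar over an iterate denotes the mean over the agents.

\section{Problem Formulation}\label{sec:problem}
There are $n\ge2$ agents, and $\mathcal X=[0,\ell]^p$. In round $k$, agent $i$ broadcasts a quantized version $q_i(k)$ of its state $x_i(k)\in\mathcal X$ and computes, as in \cite{doan,source},
\begin{align}\label{eq:update}
x_i(k+1)=\Big[&x_i(k)-q_i(k)+\sum_j w_{ij}q_j(k)\nonumber\\
&-\alpha_k g_i(k)+e_i(k)\Big]_{\mathcal X}.
\end{align}
Here $W=(w_{ij})$ is the weight matrix, $g_i(k)$ is a subgradient of $f_i$ at $x_i(k)$, and the attack vector $e_i(k)$ vanishes unless $i$ is one of the $m$ malicious agents. We write $x^*$ for a solution of \eqref{eq:problem}.

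\subsection{The Quantizers}
A \emph{codebook} is a finite set $C\subset[0,\ell]$ that contains $0$ and $\ell$. Its quantizer $Q_C$ maps each coordinate to a nearest point of $C$, with a fixed rule for ties. The agents have a finite family $\mathcal C$ of codebooks, one for each data rate. A \emph{threshold} is a midpoint of two consecutive codewords of some $C\in\mathcal C$. The set of common codewords is
\[
\mathcal K=\bigcap_{C\in\mathcal C}C .
\]
Let $D$ be the largest distance between consecutive points of $\mathcal K$, and let $\delta$ be the smallest distance between distinct points of $\bigcup_{C\in\mathcal C}C$.

Two standard choices are
\begin{align*}
P_b&=\{j\ell/(2^b-1):0\le j\le 2^b-1\},\\
M_b&=\{j\ell/2^b:0\le j\le 2^b\}.
\end{align*}
The first is the $b$-bit grid of \cite{doan}, here on a fixed interval. The second is the scalar quantizer of \cite{source} with its mid-value held at $\ell/2$. Their spacings are almost equal. However, since $\gcd(2^b-1,2^{b'}-1)=2^{\gcd(b,b')}-1$,
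\begin{equation}\label{eq:gcd}
P_b\cap P_{b'}=P_{\gcd(b,b')},\quad M_b\cap M_{b'}=M_{\min(b,b')}.
\end{equation}

\subsection{Attack Model}
By loading the medium, the malicious agents select a \emph{schedule}, that is, a codebook $C_i(k)\in\mathcal C$ for each agent and round. Then $q_i(k)=Q_{C_i(k)}(x_i(k))$. Every message is delivered on time and decoded correctly. In a \emph{bandwidth-only attack}, all $e_i(k)$ are zero, so the malicious agents also follow the prescribed update.

The first two assumptions below hold throughout. The third is needed only for Theorem~\ref{thm:safe}.

\begin{assumption}\label{as:W}
$W$ is doubly stochastic and irreducible, and $w_{ii}\ge\frac12+\gamma$ for all $i$, where $\gamma>0$. Its smallest positive off-diagonal entry is denoted by $\omega$.
\end{assumption}

\begin{assumption}\label{as:step}
The step sizes are positive and nonincreasing, and $\sum_k\alpha_k=\infty$. Their limit is $\alpha\ge0$.
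\end{assumption}

\begin{assumption}\label{as:cost}
Each $f_i$ is convex, with subgradients of $1$-norm at most $\bar L$ on $\mathcal X$. The attack vectors satisfy $\|e_i(k)\|_1\le\alpha_kE$.
\end{assumption}

A dominant diagonal is also assumed in \cite{elchamie}. It can always be arranged by replacing $W$ with $(2I+W)/3$.

\section{Distributed Subgradient Analysis with Switching Quantizers}\label{sec:analysis}
In this section we consider one coordinate, so that $x,q\in\R^n$. We first show that a codeword shared by all agents acts as a barrier.

\begin{lemma}\label{lem:sector}
If $v\in C$ and $z\in[0,\ell]$, then $Q_C(z)-v=\theta(z-v)$ for some $\theta\in[0,2]$. If $v$ belongs to every codebook used in a given round, then $q-v\one=\Theta(x-v\one)$ for a diagonal matrix $\Theta$ with entries in $[0,2]$, and
\[
x-(I-W)q-v\one=A(x-v\one),
\]
where $A=I-(I-W)\Theta$ is nonnegative, has column sums $1$, and has diagonal entries at least $2\gamma$.
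\end{lemma}
\begin{proof}
The first claim restates $|Q_C(z)-z|\le|v-z|$. For the second, $A_{ij}=w_{ij}\theta_j\ge0$ if $i\ne j$, and $A_{ii}=1-(1-w_{ii})\theta_i\ge2\gamma$. Finally, $\one^T(I-W)=0$.
\end{proof}

Taking $v=0$ and $v=\ell$ shows that the mixing step never leaves $\mathcal X$. The next lemma shows that, even under a small disturbance, the agents cannot stay spread across two barriers. Its proof uses $1$-norm potentials, in the spirit of the Lyapunov analysis in \cite{elchamie}.

\begin{lemma}\label{lem:spread}
Define
\[
T=\Big\lfloor\frac{n^2\ell}{\omega\delta}\Big\rfloor+1,\quad
N=\Big\lfloor\frac{2n\ell}{\gamma\delta}\Big\rfloor+1,\quad
\Gamma=(N+1)nT.
\]
Suppose that, for $k\ge k_0$, we have $x(k)\in[0,\ell]^n$ and
\[
x(k+1)=x(k)-(I-W)q(k)+\nu(k),\quad\|\nu(k)\|_\infty\le\eta .
\]
Then, for every schedule and every $k\ge k_0+NT$,
\[
\max_i x_i(k)-\min_i x_i(k)\le 2D+2\Gamma\eta .
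\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

To show that there are no other barriers, we use a one-way \emph{chain} of nodes $0,\dots,L$. Fix a point $x^*$ that is not a threshold, and a codebook $C^0$ such that $u_0=Q_{C^0}(x^*)$ is not common. Node $0$ always outputs $s_0=u_0$. Node $j\ge1$ starts at $z_j(0)=x^*$ and obeys
\begin{equation}\label{eq:chain}
z_j(k+1)=z_j(k)+h\,(s_{j-1}(k)-s_j(k)),
\end{equation}
where its output $s_j(k)$ is $z_j(k)$ rounded with the scheduled codebook. We call the gain $h\in(0,\frac12)$ \emph{generic} if $x^*+hr$ is not a threshold for any rational linear combination $r$ of codewords. All but countably many gains are generic, and a node with a generic gain never lands on a threshold.

Consider a node with a generic gain, state $z$, input $s\in[0,\ell]$ and codebook $C$. By Lemma~\ref{lem:sector}, for each $v\in C$ its next state $z'$ satisfies
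\begin{equation}\label{eq:nocross}
z'-v=(1-h\theta)(z-v)+h(s-v),\quad 0<1-h\theta\le1 .
\end{equation}
Hence the state stays in $[0,\ell]$, and the following two facts hold. In both, the time bounds do not depend on the initial state.

\emph{(F1)} Suppose that the input is a constant $u\in C$. The node moves toward $u$, without reaching or crossing it, by at least $h\delta$ per round until its output is $u$. It then rests.

\emph{(F2)} Suppose that the input is a constant $s$ strictly between consecutive codewords $v^-<v^+$ of $C$. Below their midpoint the node rises by at least $h(s-v^-)$ per round, and above it the node falls by at least $h(v^+-s)$. It therefore crosses the midpoint again and again, at bounded intervals. By \eqref{eq:nocross}, it stays in $[v^-,v^+]$ from the first crossing on.

\begin{lemma}\label{lem:climb}
Let $a<x^*<c$ be consecutive common codewords, and let $h$ be generic and sufficiently small. For every $R\ge1$ and all sufficiently large $L$, some schedule makes node $L$ output $c$ in $R$ consecutive rounds. The same holds for $a$.
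\end{lemma}
\begin{proof}
See Appendix~\ref{app:climb}.
\end{proof}

\section{Main Results}\label{sec:main}
We first determine the reach of a bandwidth-only attack when all agents want the same solution.

\begin{theorem}\label{thm:exact}
Let $p=1$ and $e_i(k)=0$.

(i) Let each $f_i$ be $\mu$-strongly convex, with a $1$-Lipschitz derivative and $f_i'(x^*)=0$. Let $a,c\in\mathcal K$ satisfy $a\le x^*\le c$, and let $\alpha_0\le2\gamma$. For every network, schedule and initial state, the projection in \eqref{eq:update} is never active, and
\[
\sum_i\operatorname{dist}(x_i(k),[a,c])\le n\ell\prod_{t<k}(1-\mu\alpha_t)\longrightarrow0 .
\]

(ii) Let $f_i(x)=\frac12(x-x^*)^2$. Suppose that $x^*$ is not a threshold and that some codebook rounds it to a codeword outside $\mathcal K$. Let $a<x^*<c$ be consecutive common codewords. For every $\varepsilon>0$, there are a symmetric $W$ satisfying Assumption~\ref{as:W}, an agent $i$ and a number $\alpha^*>0$ with the following property. If $\alpha_0\le\alpha^*$ and all agents start at $x^*$, then some schedule gives
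\[
\liminf_{k\to\infty}x_i(k)\le a+\varepsilon,\qquad
\limsup_{k\to\infty}x_i(k)\ge c-\varepsilon .
\]
\end{theorem}

\begin{proof}
(i) Write $f_i'(x_i)=H_{ii}(x_i-x^*)$, where $H$ is diagonal with entries in $[\mu,1]$. Let $x'$ be the next state before projection. For $v\in\mathcal K$, Lemma~\ref{lem:sector} gives
\[
x'-v\one=(A-\alpha_kH)(x-v\one)+\alpha_k(x^*-v)H\one .
\]
The matrix $A-\alpha_kH$ is nonnegative, with column sums at most $1-\mu\alpha_k$. The choices $v=0$ and $v=\ell$ show that $x'\in[0,\ell]^n$. The choice $v=c$ gives
\[
\|(x'-c\one)_+\|_1\le(1-\mu\alpha_k)\|(x-c\one)_+\|_1,
\]
and $v=a$ gives the same bound for $(a\one-x)_+$. Adding the two bounds proves (i).

(ii) We attack the chain, reproduce the attack on a symmetric network, and then show that it can be repeated. Let $u_0=Q_{C^0}(x^*)\notin\mathcal K$, so that $a<u_0<c$.

\emph{Step 1: reaching the barriers.} Choose a rational $\lambda\in(0,\delta/\ell)$ and a generic gain $h'$ with $(\frac12-h'+\lambda)\ell<\varepsilon/2$. Append to the chain a target node $L+1$ that starts at $x^*$, has gain $h'$, always uses $C^0$, and receives $s=(1-\lambda)s_L+\lambda u_0$.

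Let $c^-$ be the predecessor of $c$ in $C^0$, and let $t_c=(c^-+c)/2$. While $s_L=c$, the input is constant and $0<c-s\le\lambda\ell<c-c^-$. By (F2), within a bounded number of rounds the target passes from $(t_c,c]$ to $[c^-,t_c)$. It lands above $t_c-h'(c-s)$ and outputs $c^-$. Its next state therefore exceeds
\begin{align*}
&t_c-h'(c-s)+h'(s-c^-)\\
&\quad=c-(\tfrac12-h')(c-c^-)-2h'(c-s)>c-\varepsilon/2 .
\end{align*}
The argument for $a$ is symmetric. By Lemma~\ref{lem:climb}, we can fix $h$, $L$ and two finite runs of the chain, one taking the target above $c-\varepsilon/2$ and one taking it below $a+\varepsilon/2$. Let $T^*$ bound their lengths. Since the gains are generic, there is $\sigma\in(0,\varepsilon/2)$ such that all states in both runs are at distance at least $\sigma$ from every threshold.

\emph{Step 2: a symmetric network.} For a large integer $d$, replace node $j$ by a layer of $n_j=d^{L+1-j}$ agents, $0\le j\le L+1$. For $1\le j\le L$, join every agent of layer $j$ to every agent of layer $j-1$ with weight $h/n_{j-1}$. The last layer is the target agent $i$. Join it to each agent of layer $L$ with weight $h'(1-\lambda)/n_L$, and to each agent of layer $0$ with weight $h'\lambda/n_0$. All weights are symmetric, and the diagonal makes the row sums equal to $1$.

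The total weight that an agent gives to each lower layer is as in the chain, and the total weight that it gives to higher layers is at most $1/d$. Assumption~\ref{as:W} thus holds, with some $\gamma>0$, once $h+1/d<\frac12$. Choose $d$, and then $\alpha^*\le2\gamma$, so that also
\[
\frac{\ell}{d-1}<\sigma,\qquad T^*\ell\Big(\frac1d+\alpha^*\Big)<\frac\sigma2 .
\]

All agents of a layer are given the same codebook, so they have the same state. Layer $0$ always uses $C^0$. By (i) the projection is inactive, and therefore $\bar x(k)=x^*$ for all $k$. The other layers contain at most $n_0/(d-1)$ agents, so layer $0$ always stays within $\ell/(d-1)<\sigma$ of $x^*$. Hence it always outputs $u_0$.

Suppose that at some time all states are within $\sigma/2$ of $x^*$, and apply the schedule of either run. As long as the outputs agree with those of the chain, the difference between corresponding states grows by at most $\ell/d+\alpha^*\ell$ per round. The difference therefore stays below $\sigma$, and by induction the outputs agree throughout the run. The target gets above $c-\varepsilon$ or below $a+\varepsilon$, respectively.

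\emph{Step 3: resetting the network.} After a run, give every agent the codebook $C^0$. Put $y=x-u_0\one$ and $r=q-u_0\one=\Theta y$. By Lemma~\ref{lem:sector},
\[
|y(k+1)|\le|y(k)|-(I-W)|r(k)|+\alpha_k\ell\one .
\]
Let $\tau\ge0$ be the vector of expected hitting times of layer $0$ for the Markov chain $W$. Then $(I-W)\tau$ equals $1$ outside layer $0$, while $r$ vanishes on layer $0$. Since $W$ is symmetric,
\[
\tau^T|y(k+1)|\le\tau^T|y(k)|-\|r(k)\|_1+\alpha_k\ell\|\tau\|_1 .
\]
Decrease $\alpha^*$ so that $\alpha^*\ell\|\tau\|_1\le\delta/2$. Every round with $r\ne0$ then lowers the nonnegative quantity $\tau^T|y|$ by at least $\delta/2$. Thus $r=0$ in some round.

In that round all states lie in the interval $Q_{C^0}^{-1}(u_0)$, which contains $x^*$. The mixing term vanishes, and the gradient steps move the states toward $x^*$ inside this interval. Since $\sum_k\alpha_k=\infty$, all states eventually come within $\sigma/2$ of $x^*$. Alternating the two runs, with a reset after each, proves (ii).
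\end{proof}

The rounding hypothesis in (ii) is necessary. If $x^*$ is not a threshold and every codebook rounds it into $\mathcal K$, then all codebooks round it to the same point, and agents that start at $x^*$ never move.

By \eqref{eq:gcd}, the family $\{P_b,P_{b+1}\}$ has $\mathcal K=\{0,\ell\}$. Part (ii) then applies to every $x^*$ that is not a threshold and is more than half a fine step from the endpoints. For example, an attacker who chooses between $15$ and $16$ bits can sweep an agent over almost all of $[0,\ell]$, without ever changing that agent's own rate. By (i), an attacker who chooses between $8$ and $16$ bits cannot cause a lasting error above $\ell/255$. It also follows that, for small step sizes, a bound on the rounding errors alone gives no useful radius of convergence that is independent of the network.

We next show that common codewords give protection in the full model. Strong convexity is not required.

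\begin{theorem}\label{thm:safe}
Let Assumptions~\ref{as:W}--\ref{as:cost} hold, and put
\[
\rho=2D+2\Gamma(\bar L+E)\alpha,\qquad G=\bar L+mE/n .
\]
For every schedule, $\limsup_k\|x_i(k)-x_j(k)\|_\infty\le\rho$ for all $i,j$. Moreover, the averages $\hat x_i(k)=\sum_{t\le k}\alpha_tx_i(t)/\sum_{t\le k}\alpha_t$ satisfy
\[
\limsup_{k\to\infty}\frac{f(\hat x_i(k))-f(x^*)}{n}\le4G\rho+\frac mnE\ell+\frac32\alpha G^2 .
\]
For diminishing step sizes, the right side is $8GD+mE\ell/n$.
\end{theorem}

\begin{proof}
Let $\xi_i$ be the argument of the projection in \eqref{eq:update} minus $x_i(k+1)$, and let $\nu_i=-\alpha_kg_i+e_i-\xi_i$. The mixing step stays in the box $\mathcal X$. Hence both $|\nu_i|$ and $|\xi_i|$ are at most $|\alpha_kg_i-e_i|$ entrywise. Applying Lemma~\ref{lem:spread} to each coordinate with $\eta=(\bar L+E)\alpha_{k_0}$, and letting $k_0\to\infty$, gives the first claim.

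Fix $\rho'>\rho$, and take $k$ so large that the agents are within $\rho'$ of each other in the maximum norm from round $k$ on. Write $\bar x=\bar x(k)$. We have $\bar x(k+1)=\bar x+\bar\nu$, where $\|\bar\nu\|_1\le\alpha_kG$. Furthermore,
\begin{align*}
g_i^T(\bar x-x^*)&\ge f_i(\bar x)-f_i(x^*)-2\bar L\rho',\\
e_i^T(\bar x-x^*)&\le\ell\|e_i\|_1,\\
-\xi_i^T(\bar x-x^*)&\le(\rho'+\alpha_kG)\|\xi_i\|_1 .
\end{align*}
The first line follows from convexity. The last uses the projection inequality $\xi_i^T(x_i(k+1)-x^*)\ge0$. Expanding the square, and using $f(x_i(k))\le f(\bar x)+n\bar L\rho'$, we obtain
\begin{align*}
&\|\bar x(k+1)-x^*\|^2\le\|\bar x-x^*\|^2\\
&\ -2\alpha_k\Big(\frac{f(x_i(k))-f(x^*)}n-4G\rho'-\frac mnE\ell-\frac32\alpha_kG^2\Big).
\end{align*}
Sum over $k$, divide by the divergent sum of the step sizes, apply Jensen's inequality, and let $\rho'\downarrow\rho$.
\end{proof}

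Theorem~\ref{thm:safe} shows that the grids $M_b$ are safe: with at least $b$ bits, $D\le\ell/2^b$. It also suggests a repair for the grids $P_b$. When $b'\ge b$ bits are available, divide $[0,\ell]$ into $2^{b'-b}(2^b-1)$ equal intervals. This needs at most $2^{b'}$ codewords and gives $D=\ell/(2^b-1)$, which is the smallest possible value for a family containing a codebook of size $2^b$.

The network in Theorem~\ref{thm:exact} is very large, and its schedule is elaborate. We now show that the simplest schedule sustains a large error on a small network.

Let $\mathcal C$ consist of two codebooks. The codewords strictly between two consecutive common codewords split into \emph{blocks}, which are maximal runs of codewords from the same codebook. Let $B_0<\dots<B_n$ be consecutive blocks in one such gap. Define $2n$-periodic sequences by
\[
s_t=\begin{cases}\max B_t,&0\le t<n,\\ \min B_{2n-t},&n\le t<2n,\end{cases}
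\qquad X_t=\frac{s_t+s_{t+1}}2 .
\]
Place the agents $j\in\mathbb Z/n\mathbb Z$ on a ring, with $w_{jj}=\frac12+\gamma$ and $w_{j,j+1}=\frac12-\gamma$. In the \emph{alternating schedule}, all agents use the codebook of $B_0$ in even rounds and the other codebook in odd rounds.

\begin{theorem}\label{thm:ring}
Let $p=1$, $e_j(k)=0$ and $f_j=\phi$, where $\phi$ is convex with a $1$-Lipschitz derivative. Suppose that, for some $\zeta\in\R$, the points $Y_t=(1-2\gamma)X_t+\zeta$ satisfy $\sum_{t=0}^{2n-1}\phi'(Y_t)=0$ and
\begin{equation}\label{eq:ringcond}
\max_t|Y_t-X_t|+\max_j|x_j(0)-Y_{2j}|+2n\ell\alpha_0<\frac\delta2 .
\end{equation}
Then, under the alternating schedule, $|x_j(k)-X_{k+2j}|<\delta/2$ for all $j$ and $k$.
\end{theorem}

\begin{proof}
Starting from $s_t$ in the direction of $s_{t+1}$, the next codeword in the codebook of $s_t$ lies at least $\delta$ beyond $s_{t+1}$. That codebook therefore rounds every point at distance less than $\delta/2$ from $X_t$ to $s_t$. These points lie in $(0,\ell)$, so the projection does not affect them. For $t=k+2j$, the codebook of $s_t$ is the one scheduled in round $k$.

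Suppose that the claim holds up to round $k$. With $t=k+2j$, agent $j$ sends $s_t$ and receives $s_{t+2}$. Its mixing term is
\[
(\tfrac12-\gamma)(s_{t+2}-s_t)=Y_{t+1}-Y_t .
\]
Hence the deviation $d_k=x_j(k)-Y_{k+2j}$ satisfies, before projection,
\[
d_{k+1}=(1-\alpha_k\mu_k)d_k-\alpha_k\phi'(Y_{k+2j}),\quad\mu_k\in[0,1].
\]
Put $Z_k=\sum_{t=0}^{k-1}\phi'(Y_{t+2j})$. The derivative $\phi'$ has a zero in $[0,\ell]$, so $|\phi'|\le\ell$ there. The sum over a period vanishes, so $|Z_k|\le n\ell$. For $r_k=d_k+\alpha_kZ_k$ we obtain
\begin{align*}
r_{k+1}={}&(1-\alpha_k\mu_k)r_k+\alpha_k\mu_k(\alpha_kZ_k)\\
&-(\alpha_k-\alpha_{k+1})Z_{k+1}.
\end{align*}
The first line is a convex combination, because \eqref{eq:ringcond} implies $\alpha_0<1$. By induction, $|r_{k+1}|\le|d_0|+(2\alpha_0-\alpha_{k+1})n\ell$, and so $|d_{k+1}|\le|d_0|+2n\ell\alpha_0$. Condition \eqref{eq:ringcond} now gives the claim in round $k+1$.
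\end{proof}

Consider $P_b$ and $P_{b+1}$ with $b\ge2$, and let $\Delta=\ell/(2^b-1)$. Exactly two fine codewords lie inside each coarse gap, so we may take $n=2^{b+1}-4$. Every agent then passes below $\Delta$ and above $\ell-\Delta$ in every period. The mean of $X_t$ is $\ell/2$ by symmetry.

Averaging does not remove the error. Take $\zeta=\gamma\ell$, with $\gamma$ small, and any $x^*\in[\Delta,\ell-\Delta]$. There are points $Y_t$ on both sides of $x^*$. We can therefore choose $\mu_-,\mu_+\in(0,1]$ so that the strongly convex cost with $\phi'(x)=\mu_\pm(x-x^*)$ for $\pm(x-x^*)\ge0$ satisfies $\sum_t\phi'(Y_t)=0$. Under \eqref{eq:ringcond}, the network mean and all limit points of the averages $\hat x_j(k)$ are within $\delta/2$ of $\ell/2$, wherever $x^*$ is. If instead either codebook is used permanently and $\alpha_0\le2\gamma$, Theorem~\ref{thm:exact}(i) places all limit points of the iterates within $\Delta$ of $x^*$.

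\section{Numerical Example}\label{sec:example}
The following values are exact and can be checked by hand. Take $\ell=210$ and $f_j(x)=\frac12(x-105)^2$. The $3$-bit codewords are the multiples of $30$, and the $4$-bit codewords are the multiples of $14$. Thus $\delta=2$ and $n=12$. Half of the wave is listed below, and the other half is given by $s_{t+12}=210-s_t$.

\begin{center}
\begin{tabular}{c|cccccc}
$t$&0&1&2&3&4&5\\
bits&4&3&4&3&4&3\\
$X_t$&29&43&58&72&87&101\\
$s_t$&28&30&56&60&84&90\\\hline
$t$&6&7&8&9&10&11\\
bits&4&3&4&3&4&3\\
$X_t$&116&130&145&159&174&181\\
$s_t$&112&120&140&150&168&180
\end{tabular}
\end{center}

In the limit $\gamma,\alpha_0\to0$, an agent at $29$ sends $28$, receives $56$ and moves to $43$. It then sends $30$, receives $60$ and moves to $58$.

Now take $\gamma=1/400$, $\alpha_k=10^{-4}$ and $\zeta=210\gamma$, and start each agent $j$ within $0.1$ of $Y_{2j}$. The left side of \eqref{eq:ringcond} is at most $0.38+0.1+0.504<1$. With $3$ bits in every round, all limit points lie in $[90,120]$. With $4$ bits in every round, they lie in $[98,112]$. When the two rates alternate, every agent goes below $30$ and above $180$ in every $24$ rounds, forever.

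\section{Conclusion}\label{sec:conclusion}
Control of the bandwidth is by itself an attack on the quantized subgradient method, and its worst-case effect is determined by the codewords that all rates share. The codebooks for different rates should therefore be designed together, with each containing the coarsest one. Our results concern deterministic nearest-point rounding on a fixed box, and the attacks use small step sizes. The attack that starts at the optimum needs a very large network. The attack on the ring needs self-weights near $\frac12$ and an initial state near the wave. It remains open how fast the damage grows with the size of a symmetric network.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
Put $U=nT\eta$. If $6U>\gamma\delta$, then $2\Gamma\eta=2(N+1)U>\ell$ and there is nothing to prove. Assume therefore that $6U\le\gamma\delta$, which implies $T\eta\le\ell$. Fix common codewords $a<c$, and define
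\[
V^+=\sum_i(x_i-c)_+,\qquad V^-=\sum_i(a-x_i)_+ .
\]
A \emph{window} is a set of rounds $t,\dots,t+T-1$ with $t\ge k_0$.

\emph{Step 1.} We claim that, in each window, either every agent is below $c$ at some time or every agent is above $a$ at some time.

Let $F\in\R^n$, let $S$ index its $j$ largest entries with $1\le j<n$, and let $\beta_j=\min_SF-\max_{S^c}F$. Since $W$ is doubly stochastic and irreducible, the total weights across this cut in the two directions are equal and are at least $\omega$. Thus
\begin{align*}
\sum_{i\in S}[(I-W)F]_i
&=\sum_{i\notin S,\,i'\in S}w_{ii'}F_{i'}-\sum_{i\in S,\,i'\notin S}w_{ii'}F_{i'}\\
&\ge\omega\beta_j .
\end{align*}
Summing over $j$ gives
\[
\max F-\min F\le\frac{n^2}{2\omega}\|(I-W)F\|_\infty .
\]
Let $F$ be the sum of $q(k)$ over the window. The recursion gives $\|(I-W)F\|_\infty\le\ell+T\eta\le2\ell$, so $\max F-\min F<T\delta$. If one agent stayed at or above $c$ and another stayed at or below $a$, their outputs would differ by at least $\delta$ in every round. This is a contradiction, and the claim follows.

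\emph{Step 2.} Let $y=x-c\one$, take $A$ from Lemma~\ref{lem:sector} with $v=c$, and put $\kappa=Ay_+-(Ay)_+\ge0$. The column sums of $A$ are $1$, so
\begin{equation}\label{eq:V}
V^+(k+1)\le V^+(k)-\sum_i\kappa_i(k)+n\eta .
\end{equation}
In particular, $V^+$ grows by at most $U$ over a window.

Let $\psi_i=\min\{(y_i)_+,\gamma\delta\}$. We claim that $A_{ii}(y_i)_+\ge\psi_i$. This is trivial if $y_i\le0$. If $y_i>0$ and $q_i=c$, then $A_{ii}=1$. If $y_i>0$ and $q_i\ne c$, then $q_i-c\ge\delta$ and $y_i\ge(q_i-c)/2$, so
\[
A_{ii}y_i=y_i-(1-w_{ii})(q_i-c)\ge\gamma\delta .
\]
It follows that $\psi_i(k+1)\ge\psi_i(k)-\kappa_i(k)-\eta$.

If agent $i$ is below $c$ at some time in the window, then $\psi_i=0$ at that time. The sum of $\kappa_i$ over the window is then at least $\psi_i(t)-T\eta$. Also, $\sum_i\psi_i\ge\min\{V^+,\gamma\delta\}$. Under the first alternative of Step 1, \eqref{eq:V} therefore yields
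\begin{equation}\label{eq:drop}
V^+(t+T)\le(V^+(t)-\gamma\delta)_++2U .
\end{equation}
By symmetry, $V^-$ grows by at most $U$ over a window, and it satisfies \eqref{eq:drop} under the second alternative.

\emph{Step 3.} Each window thus either lowers $V^++V^-$ by at least $\gamma\delta-3U\ge\gamma\delta/2$, or ends with $\min\{V^+,V^-\}\le2U$. Since $0\le V^++V^-\le n\ell$, at least one of the $N$ consecutive windows before round $k$ is of the second kind. Hence
\[
\min\{V^+(k),V^-(k)\}\le2U+(N-1)U=\Gamma\eta .
\]
If the lemma failed in round $k$, the open interval from $\min_ix_i(k)+\Gamma\eta$ to $\max_ix_i(k)-\Gamma\eta$ would be longer than $2D$. It would contain two common codewords $a<c$, and for this pair both potentials would exceed $\Gamma\eta$. This contradiction proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:climb}}\label{app:climb}
Call a codeword \emph{reachable} if, for every $R$ and all sufficiently large $L$, some schedule makes node $L$ output it in $R$ consecutive rounds. The codeword $u_0$ is reachable, by giving $C^0$ to all nodes.

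Let $u\in(a,c)$ be reachable. It is not common, so there are codebooks $C'\ni u$ and $C''\not\ni u$. Let $v^-<u<v^+$ be its neighbors in $C''$, both of which lie in $[a,c]$. We show that $v^+$ is reachable, and reflection gives the same for $v^-$. Since there are finitely many codewords, repeating this step reaches $c$ and $a$.

Rescale the line so that $v^-=0$ and $v^+=1$. This does not change $h$. If $u<\frac12$, we require
\begin{equation}\label{eq:h}
h\le\min\{u/2,\ \tfrac12-u\}.
\end{equation}
There are finitely many such requirements, including the reflected ones, so all hold for small $h$.

Label the last $R$ nodes of a long chain $1,\dots,R$. Their predecessor can be made to output $u$ for any prescribed number of rounds. It therefore suffices to give a procedure that uses the constant input $u$, whose duration is bounded independently of the states of these $R$ nodes, and that makes node $R$ output $1$ in $R$ consecutive rounds.

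\emph{Case 1: $u\ge\frac12$.} For $j=1,\dots,R$ in turn, let node $j$ use $C''$ until it lies in $(\frac12,1]$, and then $C'$ until it rests with output $u$. This is possible by (F2) and (F1), and the node remains in $(\frac12,1]$. Then switch all $R$ nodes to $C''$ in the same round, which we call time $0$. Each outputs $1$, and each keeps its state as long as its input is $1$. By induction, node $j$ outputs $1$ at times $0,\dots,j-1$.

\emph{Case 2: $u<\frac12$.} We park the nodes just below the threshold and then launch a pulse that becomes one round longer at each node.

First use (F2) and (F1), as in Case 1, to bring all nodes to rest in $[0,\frac12)$ with output $u$. Put $J=(\frac12-hu,\frac12)$, and switch node $R$ to $C''$. It outputs $0$ and rises by $hu$ per round until it lies in $J$. Genericity excludes the endpoints of $J$. In the first such round, switch node $R-1$ to $C''$. Node $R$ now receives and outputs $0$, so it rests, while node $R-1$ rises into $J$. Continue in this way down to node $1$. We arrive at a round, called time $0$, in which all nodes lie in $J$ and use $C''$.

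From now on, node $j$ uses $C'$ at time $2j$ and $C''$ at all other times. We claim that its output is
\[
s_j(k)\in
\begin{cases}
\{0\},&0\le k<j,\\
\{1\},&j\le k<2j,\\
[u,1],&k=2j,\\
\{0,1\},&k>2j.
\end{cases}
\]
We argue by induction on $j$, and first establish the first two lines together with
\begin{equation}\label{eq:end}
|z_j(2j)-\tfrac12|<h .
\end{equation}

Node $1$ has input $u$. It outputs $0$, moves to $z_1(1)\in(\frac12,\frac12+hu)$, outputs $1$, and then falls by $h(1-u)$. This gives \eqref{eq:end} for $j=1$.

Node $j\ge2$ stays in $J$ through time $j-1$, when its input first equals $1$. Hence
\[
\tfrac12+h(1-u)<z_j(j)<\tfrac12+h .
\]
It outputs $1$ and keeps this state through time $2j-2$. Its input at that time lies in $[u,1]$, so it falls by at most $h(1-u)$. It is thus still above $\frac12$ at time $2j-1$ and outputs $1$ once more. It then falls by at most $h$, which gives \eqref{eq:end}.

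It remains to check the last two lines. By \eqref{eq:h} and \eqref{eq:end}, $z_j(2j)\ge u$. Since $u\in C'$, Lemma~\ref{lem:sector} gives
\[
u\le s_j(2j)\le2z_j(2j)-u\le1 .
\]
All inputs to node $j$ lie in $[0,1]$, and $h<\frac14$, so $z_j(2j+1)\in[0,1]$. By \eqref{eq:nocross}, the node then stays in $[0,1]$ and outputs $0$ or $1$. This proves the claim. Node $R$ outputs $1$ at times $R,\dots,2R-1$, so $v^+$ is reachable. \hfill$\blacksquare$

\end{document}
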